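# A short convergence proof of the smoothing fast iterative hard thresholding algorithm for $\ell_0$ regularized nonsmooth convex regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Bian and Xue showed that every accumulation point of their smoothing fast iterative hard thresholding (SFIHT) algorithm is a local minimizer of a box-constrained $\ell_0$ penalized problem with convex loss. We give a short self-contained proof of this theorem. Once the support is fixed, one inequality bounds a scaled energy gap by three square summable sequences, and the theorem follows. No subdifferential, limit of gradients or extraction of subsequences is needed. The proof also gives a convergence rate under the original hypotheses. With one more summation by parts, it removes the damping condition on the extrapolation coefficients and covers every smoothing exponent $\sigma\in(0,1]$, a range that cannot be enlarged.

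## 1 Introduction

This paper concerns the cardinality penalized problem

$$
\min\ F(x):=f(x)+\lambda\|x\|_0\quad\text{s.t.}\quad x\in\mathcal X:=\{x\in\mathbb R^n: l\le x\le u\}. \tag{1.1}
$$

Here $\lambda>0$, the bounds satisfy $-\infty\le l_i\le 0\le u_i\le+\infty$ and $l_i<u_i$, and the loss $f:\mathbb R^n\to\mathbb R$ is convex and possibly nonsmooth.

Blumensath and Davies [4] analyzed iterative hard thresholding for the least squares loss. Lu [5] treated (1.1) with a smooth convex loss. He showed that the nonzero entries of the iterates stay away from zero, so that the support can change only finitely often. A nonsmooth loss can be handled by smoothing [7], which Bian and Chen [2] applied to an exact continuous relaxation of (1.1). Zhang, Yang, Li and Zhang [11] later added extrapolation to that method.

Wu, Bian and Xue [9] introduced the SFIHT algorithm, which works on (1.1) directly and allows extrapolation coefficients tending to one. Their main theorem [9, Theorem 2.1] states that all accumulation points are local minimizers. The abstract of Bian and Wu [3] reports a result of the same kind. Wu, Wei and Bian [10] prove one for a damped method with a smooth loss. Our comparisons and theorem numbers refer to [9].

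The proof in [9] uses five lemmas and a proposition on numerical series. It first shows that the support stabilizes. It then selects a subsequence on which two consecutive steps are small compared with the smoothing parameter, and extracts a convergent subsequence from it. Passing to the limit in the smoothed gradients shows that one accumulation point is optimal. A last argument transfers optimality to the others.

We keep the first stage, whose idea is due to [5, 9], and shorten it by using an energy whose weight takes only two values. We replace the remaining stages by the single estimate (2.8). The point is to retain the dissipation term $\|x^{k+1}-y^k\|^2$, which [9] discards when the support does not change. This term controls the gap in function values directly.

The tools are classical. Lemma 2.1-(ii) is the three-point inequality for proximal gradient steps (cf. [1]). Bounding a squared gap by the decrease in one step is the textbook analysis of gradient descent [6, Section 2.1.5]; see [8] for a related analysis of proximal heavy ball methods.

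**Contents.** Section 2 states the algorithm and proves the theorem of [9]. The later sections are not needed for that proof. Section 3 removes the damping condition. Section 4 gives examples on the hypotheses, two of which show that the separate fast-rate statements in [9] need an additional assumption.

**Notations.** The Euclidean norm is $\|\cdot\|$. We write $I(x):=\{i:x_i=0\}$ and $\mathcal X_J:=\{x\in\mathcal X:x_j=0\text{ for all }j\in J\}$. The space of square summable real sequences is $\ell^2$.

## 2 The algorithm and its convergence

As in [9], $f$ is assumed to be level bounded on $\mathcal X$. Being finite and convex, it is continuous. Hence it attains its minimum on every $\mathcal X_J$.

### 2.1 Smoothing functions and basic properties

The smoothing function $\tilde f:\mathbb R^n\times(0,\bar\mu]\to\mathbb R$ has the following properties, with constants $\kappa,L_{\tilde f}>0$.

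- **(S1)** For $x\in\mathcal X$, we have $\lim_{\mu\downarrow0}\tilde f(x,\mu)=f(x)$ and $|\tilde f(x,\mu)-\tilde f(x,\mu')|\le\kappa|\mu-\mu'|$.
- **(S2)** The function $\tilde f(\cdot,\mu)$ is convex and has an $L_{\tilde f}\mu^{-1}$-Lipschitz gradient on a convex set containing $\mathcal X$ and the extrapolated points $y^k$ defined below.

The definition in [2, 9] also requires limits of $\nabla\tilde f$ to lie in $\partial f$. We do not use this.

**Remark 2.1.** Definition 2.1 of [9] words (S2) on $\mathcal X$ only. However, inequalities (14) and (15) there apply it at $y^k$, which may lie outside $\mathcal X$. We use (S2) only through those same two inequalities. Example 4.1 shows that the theorem is false under the narrower reading. The need for a larger set is also noted in [11, Remark 1].

### 2.2 The SFIHT algorithm

Fix $x^0=x^1\in\mathcal X$, $L>L_{\tilde f}$, $\sigma\in(0,2)$ and $\mu_0=\mu_1\in(0,\bar\mu]$. Let $\mu_k=\mu_0(k+1)^{-\sigma}$ for $k\ge2$, and put

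$$
\theta:=1-L_{\tilde f}/L\in(0,1),\qquad s_k:=\sqrt{2\mu_k/L},\qquad f_k:=\tilde f(\cdot,\mu_k)+\kappa\mu_k .
$$

Write $F_k:=f_k+\lambda\|\cdot\|_0$ and $I_k:=I(x^k)$. The shift by $\kappa\mu_k$, taken from [2, 9], does not affect the iterates. By (S1), it gives

$$
f\le f_{k+1}\le f_k\le f+\kappa Ls_k^2\quad\text{on }\mathcal X. \tag{2.1}
$$

We write the extrapolation coefficient as $\beta_k=\rho_k\sqrt{\mu_k/\mu_{k-1}}$. A *trial* with parameter $\rho_k\ge0$ computes

$$
y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}\in\arg\min_{x\in\mathcal X}\{q_k(x)+\lambda\|x\|_0\}, \tag{2.2}
$$

where

$$
q_k(x):=f_k(y^k)+\langle\nabla f_k(y^k),x-y^k\rangle+s_k^{-2}\|x-y^k\|^2 .
$$

In this notation, Algorithm 1 of [9] reads as follows.

> **SFIHT algorithm, iteration $k\ge1$.**
>
> **Step 1.** Make a trial with $\rho_k<1$. Accept it if $I_{k-1}=I_k=I_{k+1}$.
>
> **Step 2.** Failing that, make a trial with $\rho_k^2\le\theta/4$. Accept it if $I_k=I_{k+1}$.
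>
> **Step 3.** Failing that, make a trial with $\rho_k^2\le\theta/(4+4\theta)$ and accept it.

In the proofs, $\rho_k$, $y^k$ and $x^{k+1}$ denote the accepted values. They satisfy

$$
\rho_k^2\le\theta/4\ \text{ if }I_{k-1}\ne I_k,\qquad (1+\theta)\rho_k^2\le\theta/4\ \text{ if }I_k\ne I_{k+1}. \tag{2.3}
$$

### 2.3 Convergence analysis

Define the scaled velocity and residual

$$
v^k:=\frac{x^k-x^{k-1}}{s_{k-1}},\qquad r^k:=\frac{x^{k+1}-y^k}{s_k}.
$$

Then $y^k-x^k=s_k\rho_kv^k$ and $v^{k+1}=\rho_kv^k+r^k$. Let $\nu>0$ be the smallest of $\sqrt\lambda$ and the numbers $|c|/s_0$, where $c$ runs over the nonzero entries of $l$ and $u$.

**Lemma 2.1.** *For every $k\ge1$:*

(i) $F_{k+1}(x^{k+1})+\theta\|r^k\|^2\le F_k(x^k)+\rho_k^2\|v^k\|^2$;

(ii) *for all $z\in\mathcal X_{I_{k+1}}$,*

$$
f_{k+1}(x^{k+1})+\theta\|r^k\|^2\le f_k(z)+s_k^{-2}\left(\|z-y^k\|^2-\|z-x^{k+1}\|^2\right);
$$

(iii) *each nonzero entry of $x^{k+1}$ has absolute value at least $\nu s_k$.*

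*Proof.* By (S2) and (2.1),

$$
f_{k+1}(x^{k+1})+\theta\|r^k\|^2\le q_k(x^{k+1}),\qquad q_k(z)\le f_k(z)+s_k^{-2}\|z-y^k\|^2\quad(z\in\mathcal X). \tag{2.4}
$$

(i). Compare $x^{k+1}$ with $x^k$ in (2.2) and apply (2.4).

(ii). Every $z\in\mathcal X_{I_{k+1}}$ has $\|z\|_0\le\|x^{k+1}\|_0$, so $x^{k+1}$ minimizes the quadratic $q_k$ on this convex set. Hence $q_k(x^{k+1})\le q_k(z)-s_k^{-2}\|z-x^{k+1}\|^2$. Now apply (2.4).

(iii). Let $x_i^{k+1}\ne0$. If it equals $l_i$ or $u_i$, the claim follows from $s_k\le s_0$. Otherwise $\partial_iq_k(x^{k+1})=0$. Setting this entry to zero then raises $q_k$ by exactly $(x_i^{k+1}/s_k)^2$ and lowers the penalty by $\lambda$. By (2.2), $(x_i^{k+1}/s_k)^2\ge\lambda$. ∎

Our energy is

$$
E_k:=F_k(x^k)+w_k\|v^k\|^2,\qquad w_k:=\begin{cases}1&\text{if }I_{k-1}=I_k,\\ \theta/2&\text{otherwise.}\end{cases}
$$

**Lemma 2.2.** *The sequence $\{x^k\}$ is bounded. There are $K\ge2$ and an index set $I$ such that, for all $k\ge K$, we have $I_{k-1}=I$ and*

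$$
E_k-E_{k+1}\ge\theta\|r^k\|^2+(1-\rho_k^2)\|v^k\|^2. \tag{2.5}
$$

*Proof.* If $I_k=I_{k+1}$, Lemma 2.1-(ii) with $z=x^k$ gives

$$
E_{k+1}+\theta\|r^k\|^2\le F_k(x^k)+\rho_k^2\|v^k\|^2. \tag{2.6}
$$

If $I_k\ne I_{k+1}$, Lemma 2.1-(i) and $\frac12\|v^{k+1}\|^2\le\|r^k\|^2+\rho_k^2\|v^k\|^2$ give

$$
E_{k+1}\le F_k(x^k)+(1+\theta)\rho_k^2\|v^k\|^2. \tag{2.7}
$$

When $I_{k-1}=I_k=I_{k+1}$, inequality (2.6) is (2.5). In every other case, (2.3), (2.6) and (2.7) yield

$$
E_{k+1}\le F_k(x^k)+\tfrac\theta4\|v^k\|^2\le E_k-\tfrac\theta4\|v^k\|^2 .
$$

Thus $E_k$ is nonincreasing and $\min_{\mathcal X}f\le f(x^k)\le E_k\le E_1$. In particular, $\{x^k\}$ is bounded.

Suppose that $k\ge3$ and $I_{k-1}\ne I_k$. Some entry vanishes in exactly one of $x^{k-1}$ and $x^k$, so $\|v^k\|\ge\nu$ by Lemma 2.1-(iii) and $s_{k-2}\ge s_{k-1}$. The energy then drops by at least $\theta\nu^2/4$. This can happen only finitely often. ∎

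Fix a minimizer $x^*$ of $f$ on $\mathcal X_I$ and put $F^*:=f(x^*)+\lambda(n-|I|)$. The first assertion below is [9, Theorem 2.1]. No rate is given in [9] under these hypotheses.

**Theorem 2.1.** *Let $\sigma\in[\frac12,1]$, and suppose that in Step 1*

$$
0\le\beta_k\le\sqrt{\Big(1-\frac1{2k^{1-\sigma}}\Big)\frac{\mu_k}{\mu_{k-1}}}.
$$

*Then every accumulation point of $\{x^k\}$ is a local minimizer of (1.1). Moreover,*

$$
F(x^k)-F^*=O\big((\mu_1+\dots+\mu_k)^{-1/2}\big).
$$

*Proof.* For $k\ge K$, the gap

$$
G_k:=E_k-F^*=f_k(x^k)-f(x^*)+\|v^k\|^2
$$

is nonincreasing. By (2.1), it dominates both $\|v^k\|^2$ and $F(x^k)-F^*=f(x^k)-f(x^*)\ge0$.

Let $D<\infty$ bound all $\|x^k-x^*\|$ and $\|y^k-x^*\|$. Then $\|x^*-y^k\|^2-\|x^*-x^{k+1}\|^2\le2Ds_k\|r^k\|$. So Lemma 2.1-(ii) with $z=x^*$, together with (2.1), gives

$$
s_kG_{k+1}\le\kappa Ls_k^3+2D\|r^k\|+s_k\|v^{k+1}\|^2. \tag{2.8}
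$$

Each term on the right belongs to $\ell^2$. For the first, $s_k^6=O(k^{-3/2})$. For the second, sum (2.5). For the third, note that $1-\rho_k^2\ge\frac12k^{\sigma-1}\ge\frac12k^{-\sigma}$ whichever step is accepted, since $\rho_k^2\le\frac14$ in Steps 2 and 3. Hence

$$
s_k^2\|v^{k+1}\|^4\le\frac{4\mu_0G_K}{L}\,(1-\rho_{k+1}^2)\|v^{k+1}\|^2,
$$

which is summable by (2.5). Since $G_k$ is nonincreasing, we obtain

$$
G_{N+1}^2\sum_{k=K}^Ns_k^2\le\sum_{k=K}^\infty s_k^2G_{k+1}^2<\infty\qquad(N\ge K).
$$

This proves the rate. Because $\sum_k\mu_k=\infty$, it also gives $f(x^k)\to f(x^*)$.

Consequently every accumulation point $\hat x$ minimizes $f$ on $\mathcal X_I$. If $x\in\mathcal X$ is close enough to $\hat x$, then $I(x)\subseteq I(\hat x)$ and $f(x)>f(\hat x)-\lambda$. Either $I(x)=I(\hat x)$, so that $x\in\mathcal X_I$ and $f(x)\ge f(\hat x)$, or $\|x\|_0\ge\|\hat x\|_0+1$. In both cases $F(x)\ge F(\hat x)$. ∎

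## 3 A case without damping

The hypotheses of Theorem 2.1 were used only to estimate the right side of (2.8) and to ensure $\sum_k\mu_k=\infty$. The velocity term in (2.8) can instead be made to telescope. The device is a discrete form of the virial identity of classical mechanics.

**Theorem 3.1.** *Let $\sigma\in(0,1]$, and let the extrapolation coefficients be any that the algorithm permits. Then every accumulation point of $\{x^k\}$ is a local minimizer of (1.1), and*

$$
F(x^k)-F^*=\begin{cases}O\big(k^{-\min\{\sigma,(1-\sigma)/2\}}\big)&\text{if }0<\sigma<1,\\ O\big((\ln k)^{-1/2}\big)&\text{if }\sigma=1.\end{cases}
$$

*Proof.* We have $\|v^{k+1}-v^k\|\le\|r^k\|+(1-\rho_k)\|v^k\|$ and $(1-\rho_k)^2\le1-\rho_k^2$. By (2.5), the sequence

$$
a_k:=2D\|r^k\|+D\|v^{k+1}-v^k\|
$$

therefore belongs to $\ell^2$. The sequence $P_k:=\langle v^k,x^k-x^*\rangle$ is bounded, and

$$
P_{k+1}-P_k=s_k\|v^{k+1}\|^2+\langle v^{k+1}-v^k,x^k-x^*\rangle .
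$$

Substituting this in (2.8) gives

$$
s_kG_{k+1}\le\kappa Ls_k^3+a_k+P_{k+1}-P_k\qquad(k\ge K).
$$

Multiply by $s_k$ and sum from $K$ to $N$. As $s_k$ is nonincreasing, summation by parts bounds $\sum s_k(P_{k+1}-P_k)$ by $2s_K\sup_k|P_k|$. With $T_N:=\sum_{k=K}^Ns_k^2$, the Cauchy–Schwarz inequality yields

$$
T_NG_{N+1}\le\kappa L\sum_{k=K}^Ns_k^4+\|a\|_{\ell^2}\sqrt{T_N}+2s_K\sup_k|P_k| .
$$

Since $s_k^2$ is a constant multiple of $(k+1)^{-\sigma}$, the rates follow. In particular $f(x^k)\to f(x^*)$, and the last paragraph of the proof of Theorem 2.1 applies. ∎

## 4 Examples

Throughout this section $\mu_0=\bar\mu=1$ and $S^k:=y^k-\mu_kL^{-1}\nabla f_k(y^k)$. Up to a constant, $q_k(x)=s_k^{-2}\|x-S^k\|^2$.

**Example 4.1 (it is not enough to assume (S2) on $\mathcal X$).** Let $\mathcal X=[-1,1]$, $f(x)=4x$ and

$$
\tilde f(x,\mu)=4x+20\mu^{-1}\max\{|x|-\tfrac54,0\}^2 .
$$

Since $\tilde f=f$ near $\mathcal X$, Definition 2.1 of [9] holds as worded, with $L_{\tilde f}=1$. Take $L=2$, $\lambda=\frac12$, $\sigma=1$, $x^1=1$ and $\beta_k=\frac14$. These coefficients satisfy the bound in Theorem 2.1.

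Whenever $|S^k|\ge1$, we have $x^{k+1}=\operatorname{sign}S^k$. Now $S^1=-1$. If $x^k=-x^{k-1}=\pm1$, then $y^k=\pm\frac32$ and $S^k=\mp\frac72-2\mu_k$. So $x^k=(-1)^{k+1}$, and the accumulation point $1$ is not a local minimizer.

**Example 4.2 (Theorem 3.1 fails for $\sigma>1$).** Let $\mathcal X=[0,\infty)$, $\tilde f=f=x$, $L_{\tilde f}=1$, $L=2$, $\lambda=\frac12$ and $\beta_k=0$. Start from $x^1=1+\frac12\sum_{k\ge1}\mu_k$. Then $x^{k+1}=x^k-\mu_k/2$ tends to $1$, which is not a local minimizer.

For two special choices of $\beta_k$, [9] also states faster rates by quoting results on convex problems. That deduction assumes that the first trial is always accepted once the support is constant. However, Step 2 may be used forever while the support stays constant. Our proofs allow for this, but the faster rates can then fail.

**Example 4.3 (the rate $O(\ln k/k)$ in [9, Corollary 2.1]).** Let $\mathcal X=[0,3]^2$, $L=2$, $\lambda=\sigma=1$, $x^1=(1,3)$ and

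$$
\tilde f(x,\mu)=a(\mu)x_1^2+\tfrac14(x_2-2)^2 .
$$

Here $a(\mu)=1/(1+\sqrt{1-\mu})$ on $[0,\frac14]$, $a(\frac13)=3-\sqrt3$, $a(1)=0$, and $a$ is affine on $[\frac14,\frac13]$ and on $[\frac13,1]$. This is a smoothing function of $f=\tilde f(\cdot,0)$ with $L_{\tilde f}=1$. It satisfies $S_1^k=\sqrt{\mu_k/\mu_{k-1}}\,y_1^k$, and the threshold in (2.2) is $\sqrt{\mu_k}$.

Break ties in favor of the nonzero value, and take $\beta_k=0$ in Step 2. By induction, $x_1^k=\sqrt{\mu_{k-1}}$, and for $k\ge3$ every trial with $\beta_k>0$ sets the first entry to zero and is rejected. Hence $e_k:=x_2^k-2>0$ satisfies $e_{k+1}=(1-\frac1{4(k+1)})e_k$ for $k\ge3$. So $F(x^k)-\lim_jF(x^j)\ge e_k^2/4$, which has exact order $k^{-1/2}$.

**Example 4.4 (the rate $o(k^{-2})$ in [9, Theorem 3.1]).** The smooth variant of the algorithm has $\tilde f=f$, $\mu_k\equiv1$ and $\beta_k=\frac{k-1}{k+\alpha-1}$ in Step 1. Let $\mathcal X=[0,3]^2$ and

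$$
f(x)=\tfrac72(x_1-1)^2+\psi(x_2-2),
$$

where $\psi(t)=t^6/30$ on $[-1,1]$ and $\psi$ continues along its tangents outside. Take $\alpha=4$, $L_{\tilde f}=7$, $L=8$, $\lambda=4$, $x^1=(2,3)$, and $\beta_k=0$ in Step 2. The threshold is $1$.

By induction, $x_1^k=1+8^{1-k}$. Indeed, for $k\ge2$ the first trial has $S_1^k=1+8^{-k}(1-7\beta_k)<1$ and is rejected. Thus $e_k:=x_2^k-2$ obeys $e_{k+1}=e_k-e_k^5/40$, so $e_k^{-4}\sim k/10$. The objective gap has exact order $k^{-3/2}$.

## 5 Conclusions

The convergence theorem for SFIHT follows from testing the subproblem at two points. Testing at $x^k$ gives a decreasing energy and fixes the support. Testing at a minimizer on that support shows that the energy gap tends to zero, with a rate. The conclusion holds for all extrapolation coefficients the algorithm permits when $0<\sigma\le1$, and it can fail when $\sigma>1$.
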